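# The Limits of Mean Squared Error Dominance for Smoothed Impulse Responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** An estimated impulse response function can be smoothed by penalizing its second differences, with the penalty chosen to minimize an unbiased risk estimate. I ask when this lowers mean squared error for every true response function, in the normal model with known covariance matrix that arises in large samples. For shrinkage toward a subspace, it is known to suffice that the effective rank of the covariance matrix exceeds 4. For the second difference smoother with a large number $n$ of horizons, the smallest number that can replace 4 lies between $0.9\,n^{16/17}$ and $1.2\,n^{16/17}$. If the estimation errors are AR(1) across horizons with coefficient $\kappa\in[0,1)$ and $n$ is large, dominance holds when $1-\kappa\ge 7n^{-1/5}$ and fails when $1-\kappa\le 2.6\,n^{-1/5}$. If the errors are a random walk, then for all large $n$ there is a smooth response function at which smoothing raises mean squared error by a factor bounded away from one. These results follow from risk bounds for general quadratic penalties, which need not commute with the covariance matrix.

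*Keywords:* effective rank, Hodrick-Prescott filter, impulse response function, lower bound, shrinkage, unbiased risk estimate.

## 1 Introduction

Regression estimates of impulse response functions (IRFs) are noisy, and their errors are correlated across horizons. Plagborg-Møller (2016) proposes to pass such an estimate through a Hodrick-Prescott filter whose smoothing parameter minimizes an unbiased risk estimate (URE). He calls the result the smooth impulse response function (SmIRF) estimator. For a simpler relative, projection shrinkage, he proves that mean squared error (MSE) falls uniformly in the true IRF if the covariance matrix of the shrunk component has effective rank above 4. The effective rank is the trace divided by the largest eigenvalue. He conjectures, without specifying conditions, that dominance extends to general penalties as the number $n$ of horizons grows.

In this paper I determine how far that guarantee extends, working in the normal limit experiment. For SmIRF with $n$ large, the effective rank that guarantees dominance is between $0.9\,n^{16/17}$ and $1.2\,n^{16/17}$. The largest possible effective rank is $n-2$, so little room is left for a guarantee of this form. Already at $n=25$, dominance can fail at effective rank 17.

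The obstruction appears in standard covariance models. Suppose the errors at horizons $i$ and $j$ have covariance $\kappa^{|i-j|}$. Projection shrinkage dominates once $1-\kappa$ exceeds a multiple of $n^{-1}$, but the boundary for SmIRF is of order $n^{-1/5}$. Now suppose the errors are a random walk across horizons, as when uncorrelated growth rate responses of equal variance are cumulated. Then SmIRF fails to dominate for all large $n$, and it fails at a smooth IRF. Thus the conjecture is true for mildly correlated errors and false for persistent ones.

The thresholds come from one index, defined for any quadratic penalty and any covariance matrix. It equals the effective rank times the fourth power of the average penalty on the estimation error, and it reduces to the effective rank under projection shrinkage. When the effective rank is large, an index of at least 25 implies dominance. Conversely, when no eigenvalue contributes much to the Frobenius norm of the covariance matrix, dominance fails if a closely related index is at most 0.4. Persistent errors require a separate argument, because a few eigenvalues then carry most of the variance.

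**Literature.** The projection result builds on Oman (1982) and Hansen (2016). Bock (1975) and Casella (1980) give minimaxity conditions for Stein and ridge estimators whose shrinkage factors are explicit functions of the data. Their conditions compare a trace with a largest eigenvalue, as does Lemma 2 below. Those arguments do not cover the global URE minimizer, which can jump.

Tibshirani & Rosset (2019) decompose the risk of URE-tuned estimators into an apparent risk and an excess optimism, and I use their decomposition. They prove dominance for proportional shrinkage. For ridge regression they observe that the criterion can be multimodal, and they leave the treatment of discontinuities open. Cauchois, Ali & Duchi (2021) bound the excess optimism for finite families of smoothers.

Li (1986), Kneip (1994) and Bellec & Yang (2020) compare tuned or aggregated smoothers with the best fixed smoother under white noise. My maximal inequality uses the ordering idea of the last two papers. Oracle inequalities do not imply dominance, since the gain of the best fixed smoother vanishes as the IRF becomes rougher while the remainder does not. Smoothed local projections are developed further by Barnichon & Brownlees (2019), and Nemtyrev & Boldea (2026) use the URE-tuned smoother as a benchmark. I know of no published dominance threshold for it under correlated errors.

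**Outline.** Section 2 sets up the model and explains the mechanism. Section 3 gives the general risk bounds, and Section 4 applies them to SmIRF. Section 5 lists open questions. Appendix A collects technical lemmas, and Appendix B contains the proofs.

## 2 Overview

### 2.1 Model and estimator

We observe $Y\sim N(\theta,\Sigma)$ in $\mathbb R^n$, where $\Sigma$ is known and positive definite. Write $\rho(\cdot)$ for the largest eigenvalue. Given a nonzero penalty matrix $M$, let $P$ be the orthogonal projection onto its row space, and define
$$A=\frac{M'M}{\rho(M'M)},\qquad H_\lambda=\lambda A(I+\lambda A)^{-1},\qquad H_\infty=P .$$
The shrinkage estimator is $Y-H_\lambda Y$, for $\lambda\in[0,\infty]$. Minimizing the URE is the same as maximizing the estimated gain
$$G(\lambda)=2\operatorname{tr}(H_\lambda\Sigma)-\|H_\lambda Y\|^2 .$$
Let $\hat\lambda$ be a measurable maximizer. The object of interest is the excess risk
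$$\Delta(\theta)=E\|Y-H_{\hat\lambda}Y-\theta\|^2-\operatorname{tr}(\Sigma).$$
I say that *dominance holds* if $\Delta(\theta)<0$ for all $\theta$, and that it *fails* if $\Delta(\theta)>0$ for some $\theta$.

SmIRF is the case in which $M$ is the $(n-2)\times n$ second difference matrix. Projection shrinkage is the case $M=P$. If the same weight matrix $W$ is used in the fit and in the loss, replace $Y$ by $W^{1/2}Y$ and $M$ by $MW^{-1/2}$.

With $\Sigma_P=P\Sigma P$, define
$$v=\operatorname{tr}(\Sigma_P),\qquad \rho=\rho(\Sigma_P),\qquad f=\sqrt{\operatorname{tr}(\Sigma_P^2)},\qquad t=\operatorname{tr}(A\Sigma).$$
The effective rank is $r=v/\rho$. The ratio $\bar a=t/v\in(0,1]$ is the average penalty on the estimation error, relative to the largest penalty. The index that governs dominance is
$$D=r\,\bar a^4=\frac{t^4}{\rho v^3}.$$

### 2.2 Why dominance can fail

The following account is informal. Let $e$ be a unit eigenvector for the largest eigenvalue of $A$. Suppose $\bar a$ is small, and let $\theta=\mu e$ with $\mu^2\approx v$.

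For small $\lambda$, the expected gain is about $2\lambda t-\lambda^2v$, with maximum $t^2/v=\bar a^2v$. At $\lambda=\infty$ the estimator removes both the signal and the noise, for an expected gain of $v-\mu^2\approx0$. Values of $\lambda$ of order one remove much of the signal and little noise. The criterion therefore has two separated peaks.

The choice between the peaks is a pre-test. It tends to select heavy smoothing when the realized noise is small, which is when smoothing is least useful. For evenly spread eigenvalues, the resulting cost is of order $\sqrt{\rho v}$. The gain $\bar a^2v$ covers this cost when $D$ exceeds a constant.

## 3 Mean squared error bounds

### 3.1 A sufficient condition

**Proposition 1.** *There is a universal constant $r_0$ with the following property. If $r\ge r_0$, then $\Delta(\theta)\le4.8\sqrt{\rho v}$ for all $\theta$. If in addition $D\ge25$, then*
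$$\Delta(\theta)\le-\frac1{50}\,\frac{t^2}{\|A\theta\|^2+3t}\qquad\text{for all }\theta\in\mathbb R^n .$$

Since $r\ge D$, the single condition $D\ge\max\{r_0,25\}$ implies dominance. For SmIRF this condition holds for large $n$ if the condition number of $\Sigma$ stays bounded. Indeed, $\operatorname{tr}(A)\ge6(n-2)/16$, so $\bar a$ is then bounded away from zero.

Lemma 2 shows that the much weaker condition $t>12\rho$ suffices when $\lambda$ is restricted to $[0,1/5]$, where the criterion is concave. The stronger requirement in Proposition 1 is the price of allowing heavy smoothing.

### 3.2 A lower bound

Let $e$ be as in Section 2.2, and set $\omega^2=2f^2+4v\,e'\Sigma e$. Denote the standard normal distribution function and density by $\Phi$ and $\phi$.

**Proposition 2.** *Consider a sequence of problems $(M,\Sigma)$, of arbitrary dimensions, along which*
$$\rho/\omega\to0,\qquad 2f^2/\omega^2\to p\in[0,1],\qquad t^2/(v\omega)\to\Gamma\in[0,\infty).$$
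*For every $d\in\mathbb R$ there are scalars $\mu$, with $\mu^2/v\to1$, such that*
$$\liminf\ \Delta(\mu e)/\omega\ \ge\ d\,\Phi(-d)+p\,\phi(d)-\Gamma .$$

The first term is the cost of picking the worse peak. The second is the cost of the dependence between that choice and the realized noise. The third is the gain from light smoothing.

**Corollary 1.** *There is a universal constant $c>0$ such that, if $\rho\le cf$ and $\tilde D:=(v/f)^2\bar a^4\le0.4$, then $\sup_\theta\Delta(\theta)\ge f/100$.*

The two indices satisfy $\tilde D=D\cdot\rho v/f^2\ge D$. Consider any class of covariance matrices on which $\rho v/f^2$ is bounded and $r$ is sufficiently large. On such a class, Proposition 1 and Corollary 1 locate the dominance boundary up to a constant factor, for every penalty. Below the boundary, the worst excess risk is of exact order $\sqrt{\rho v}$.

### 3.3 Persistent errors

In Proposition 2 the excess risk is a vanishing fraction of $v$, and the unfavorable IRF is as rough as possible. Neither feature is needed when the variance is concentrated on a few directions. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma_P$.

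**Proposition 3.** *For every $\Lambda\ge1$ there is a $c>0$ with the following property. Suppose $\sigma_j\le\Lambda v/j^2$ for all $j$. Let $e$ be any unit eigenvector of $A$ whose eigenvalue $a>0$ satisfies $\operatorname{tr}(H_{1/a}\Sigma)\le cv$. Then $\Delta(\mu e)\ge cv$ for some $\mu$ with $\mu^2\le2v$.*

The condition on $e$ asks only that it be rougher than most of the estimation error.

### 3.4 Large samples

The bounds carry over to the asymptotic framework of Plagborg-Møller (2016, Assumption 1). Let $\hat\beta$ estimate $\beta_T\in\mathbb R^n$ from a sample of size $T$, and let $\hat\Sigma$ be positive semidefinite. Compute $\hat\lambda$ with $(\sqrt T\hat\beta,\hat\Sigma)$ in place of $(Y,\Sigma)$.

**Proposition 4.** *Fix $n$. Suppose $\sqrt T(\hat\beta-\beta_T)\to_dN(0,\Sigma)$, $\hat\Sigma\to_p\Sigma$ and $\sqrt TP\beta_T\to\theta$. Suppose also that $T\|\hat\beta-\beta_T\|^2+\operatorname{tr}(\hat\Sigma)$ is uniformly integrable. Then*
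$$T\,E\|\hat\beta-H_{\hat\lambda}\hat\beta-\beta_T\|^2\to\operatorname{tr}(\Sigma)+\Delta(\theta).$$

## 4 Implications for the SmIRF estimator

In this section $M$ is the second difference matrix. Let $r_n^*$ be the supremum of the effective rank $r$ over all positive definite $\Sigma$ for which dominance fails. The corresponding number for projection shrinkage is at most 4.

**Corollary 2.** *For all sufficiently large $n$,*
$$0.9\,n^{16/17}\le r_n^*\le1.2\,n^{16/17}.$$
*Moreover, $r^*_{25}\ge17$.*

The least favorable errors are concentrated at low frequencies. If they occupy the lowest $r$ frequencies, then $\bar a$ is of order $(r/n)^4$, and $D$ is of order $r^{17}/n^{16}$.

The next covariance matrix is the homoskedastic version of the simulation design in Plagborg-Møller (2016, Sec. 5.1).

**Corollary 3.** *Let $\Sigma_{ij}=\kappa^{|i-j|}$. There is an $n_0$ such that, for all $n\ge n_0$ and $\kappa\in[0,1)$, dominance holds if $1-\kappa\ge7n^{-1/5}$ and fails if $1-\kappa\le2.6\,n^{-1/5}$.*

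If this large-$n$ boundary is taken as a guide, dominance at $\kappa=0.9$ requires more than ten million horizons.

**Corollary 4.** *Let $\Sigma_{ij}=\min\{i,j\}$. There are constants $c,C>0$ such that, for all sufficiently large $n$, some IRF $\theta=P\theta\ne0$ satisfies*
$$\|M\theta\|\le Cn^{-2}\|\theta\|\qquad\text{and}\qquad E\|Y-H_{\hat\lambda}Y-\theta\|^2\ge(1+c)\operatorname{tr}(\Sigma).$$

This IRF is as smooth as a sine wave with a fixed number of cycles over the $n$ horizons. A researcher who believes the IRF to be smooth in this sense is therefore not protected.

## 5 Topics for future research

The constants in the upper and lower bounds do not coincide, and I have not computed $r_0$, $n_0$ or the constants in Corollary 4. Whether $r_n^*/n^{16/17}$ converges is open.

The general bounds leave a gap when $\rho v/f^2$ is large. This happens when a few large eigenvalues coexist with many small ones that carry most of the trace. A full characterization in that case may have to involve the frequencies of the leading eigenvectors.

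I have assumed that the fit and the loss use the same weight matrix. With different weight matrices the smoothers need not be ordered in the geometry of the loss, and Lemma 1 does not apply.

## A Technical appendix

### A.1 Notation and Gaussian inequalities

The estimator leaves $(I-P)Y$ unchanged. Hence, except in the proofs of Corollaries 2–4, I restrict all vectors and matrices to the range of $P$ and write $\Sigma$ for $\Sigma_P$. I use a basis in which $A=\operatorname{diag}(a_i)$ with $1=a_1\ge a_2\ge\dots>0$. Write
$$\varepsilon=Y-\theta,\qquad K_\lambda=I-H_\lambda,\qquad h=\lambda/(1+\lambda),\qquad b=\|A\theta\|^2 .$$
The subscript $\lambda$ is often dropped, and $\hat H,\hat K$ denote values at $\hat\lambda$. The letter $C$ denotes constants that may change between lines.

I use three standard facts.

- *Stein's lemma* (Stein, 1981). If $\psi$ is a Lipschitz vector field with Jacobian $\partial\psi$, then $E[\varepsilon'\psi(Y)]=E\operatorname{tr}\{\Sigma\,\partial\psi(Y)\}$.
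- *Gaussian concentration* (Boucheron, Lugosi & Massart, 2013, Thm. 5.6). A $k$-Lipschitz function of a standard normal vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2k^2)}$. In particular, $\Pr(\|\varepsilon\|\ge\sqrt v+x)\le e^{-x^2/(2\rho)}$.
- *Sudakov-Fernique inequality* (Adler & Taylor, 2007, Thm. 2.2.3). If two centered, bounded Gaussian processes satisfy $E(X_s-X_u)^2\le E(X'_s-X'_u)^2$ for all $s,u$, then $E\sup X\le E\sup X'$.

### A.2 Gains and losses

The excess loss at $\lambda$ is
$$L(\lambda)=\|HY-\varepsilon\|^2-\|\varepsilon\|^2=-G(\lambda)+2Z(\lambda),\qquad Z(\lambda)=\operatorname{tr}(H\Sigma)-\varepsilon'HY. \tag{1}$$
Thus $\Delta(\theta)=EL(\hat\lambda)$ and $L\ge-\|\varepsilon\|^2$. From $hA\preceq H\preceq\lambda A$ and $H\preceq I$,
$$h\|Ay\|\le\|Hy\|\le\lambda\|Ay\|,\qquad ht\le\operatorname{tr}(H\Sigma)\le\min\{\lambda t,v\}. \tag{2}$$
Since $G(\hat\lambda)\ge G(0)=0$, we have $\|\hat HY\|^2\le2v$. The expected gain is
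$$g(\lambda)=EG(\lambda)=v-\operatorname{tr}(K^2\Sigma)-\|H\theta\|^2 .$$
The inequality $1-(1+x)^{-2}\ge2x-3x^2$ for $x\ge0$ gives $g(\lambda)\ge2\lambda t-\lambda^2(b+3t)$. Therefore
$$g(\lambda_*)\ge\gamma:=\frac{t^2}{b+3t}\qquad\text{at }\lambda_*=\frac t{b+3t}. \tag{3}$$

If $\theta=\mu e$ for a unit eigenvector $e$ of $A$ with eigenvalue $a$, put $h_a=\lambda a/(1+\lambda a)$. Then
$$L(\lambda)=h_a^2\mu^2-2h_a(1-h_a)\mu\,e'\varepsilon-\varepsilon'(2H-H^2)\varepsilon. \tag{4}$$

### A.3 A maximal inequality

**Lemma 1.** *Let $B(\lambda)$ be a continuous family of nonnegative diagonal matrices, indexed by a closed subinterval of $[0,\infty]$ and monotone in the semidefinite order. Let $\bar B$ be its largest member. For every vector $x$, with $C$ universal,*
$$E\sup\varepsilon'Bx\le\sqrt{2\rho/\pi}\,\|\bar Bx\|,\qquad E\sup|\varepsilon'Bx|^4\le C\rho^2\|\bar Bx\|^4,$$
$$E\sup\{\operatorname{tr}(B\Sigma)-\varepsilon'B\varepsilon\}\le2\sqrt{2\rho\operatorname{tr}(\bar B^2\Sigma)/\pi},\qquad E\sup|\operatorname{tr}(B\Sigma)-\varepsilon'B\varepsilon|^4\le C\rho^2\{\operatorname{tr}(\bar B^2\Sigma)\}^2 .$$

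*Proof.* Adjoin the zero matrix to the family. For members $B_1\preceq B_2$,
$$\operatorname{Var}\{\varepsilon'(B_2-B_1)x\}\le\rho\|(B_2-B_1)x\|^2\le\rho\,(\|B_2x\|^2-\|B_1x\|^2).$$
Compare with a Brownian motion at times $\rho\|Bx\|^2$. Its maximum over $[0,s]$ has mean $\sqrt{2s/\pi}$, so Sudakov-Fernique gives the first bound.

The nonnegative variable $S(\varepsilon)=\sup\varepsilon'Bx$ is a $\sqrt\rho\|\bar Bx\|$-Lipschitz function of a standard normal vector. Since $\sup|\varepsilon'Bx|\le S(\varepsilon)+S(-\varepsilon)$, concentration gives the second bound.

For the remaining bounds, let $\tilde\varepsilon$ be an independent copy of $\varepsilon$. The vectors $\zeta=(\tilde\varepsilon+\varepsilon)/\sqrt2$ and $\tilde\zeta=(\tilde\varepsilon-\varepsilon)/\sqrt2$ are independent $N(0,\Sigma)$, and
$$\operatorname{tr}(B\Sigma)-\varepsilon'B\varepsilon=2E[\zeta'B\tilde\zeta\mid\varepsilon].$$
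Apply Jensen's inequality, and then the first two bounds conditionally on $\tilde\zeta$. Finish with $E\|\bar B\tilde\zeta\|^2=\operatorname{tr}(\bar B^2\Sigma)$ and $E\|\bar B\tilde\zeta\|^4\le3\{\operatorname{tr}(\bar B^2\Sigma)\}^2$. □

### A.4 Light smoothing

**Lemma 2.** *The criterion $G$ has a unique maximizer $\tilde\lambda$ on $[0,1/5]$. With $\tilde\Delta=EL(\tilde\lambda)$:*

*(a) $\tilde\Delta\le-(1-12\rho/t)\,EG(\tilde\lambda)$. Also $G(\tilde\lambda)>0$, and $EG(\tilde\lambda)\ge\gamma$ if $b\ge2t$.*

*(b) $|\Delta-\tilde\Delta|\le8v\,\Pr(\hat\lambda>1/5)^{1/2}$.*

*(c) For fixed $(M,\Sigma)$ and a unit top eigenvector $e$ of $A$, $\mu^2\Delta(\mu e)\to t\,(4e'\Sigma e-t)$ as $\mu\to\infty$.*

*Proof.* (a) Write $F(\lambda)=-G'(\lambda)/2=\lambda q-j$, where
$$q=\sum_i\frac{a_i^2Y_i^2}{(1+\lambda a_i)^3},\qquad j=\sum_i\frac{a_i\Sigma_{ii}}{(1+\lambda a_i)^2}.$$
On $[0,1/5]$ we have $\partial_\lambda(\lambda q)\ge(1-3h)q\ge q/2$ and $\partial_\lambda j<0$. Hence $F'>q/2$, and $G$ is strictly concave there. Since $F(0)=-t$, the maximizer is unique and positive. It is continuous in $Y$ and satisfies $F(\tilde\lambda)\le0$.

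On the open set $\{Y:F(1/5)>0\}$, implicit differentiation gives $\nabla\tilde\lambda=-2\tilde\lambda A^2K^3Y/F'$. Off this set, $\tilde\lambda=1/5$. Also $\partial_\lambda HY=AK^2Y$, and both $\|A^2K^3Y\|^2$ and $\|AK^2Y\|^2$ are at most $q$. The continuous map $Y\mapsto H_{\tilde\lambda}Y$ thus has bounded Jacobian on both sides of a quadric, so it is Lipschitz. Stein's lemma yields $EZ(\tilde\lambda)=Ez$, where
$$z=\frac{2\tilde\lambda\,Y'A^2K^3\Sigma AK^2Y}{F'(\tilde\lambda)}\,1\{F(1/5)>0\},\qquad|z|\le4\rho\tilde\lambda .$$

At $\tilde\lambda$, the inequality $\lambda q\le j$ implies
$$\|HY\|^2\le(1+\lambda)\lambda^2q\le(1+\lambda)\lambda j\le(1+\lambda)\operatorname{tr}(H\Sigma).$$
By (2), $G(\tilde\lambda)\ge(1-\tilde\lambda)\operatorname{tr}(H\Sigma)\ge\frac23\tilde\lambda t>0$. So $2Ez\le(12\rho/t)EG(\tilde\lambda)$, and (1) gives the first claim. If $b\ge2t$, then $\lambda_*\le1/5$ and (3) applies.

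(b) If $\hat\lambda\le1/5$, then $\hat\lambda=\tilde\lambda$. At either value, $\|HY\|^2\le2v$. Hence $|L(\hat\lambda)-L(\tilde\lambda)|\le4v+2\|\varepsilon\|^2$, a variable with $L^2$ norm at most $8v$. Apply Cauchy-Schwarz.

(c) By (2), $\hat\lambda>1/5$ requires $\|AY\|^2\le72v$. This event has exponentially small probability in $\mu^2$, so by (b) it suffices to treat $\tilde\Delta=E[2z-G(\tilde\lambda)]$.

On $\{\|\varepsilon\|\le\mu/2\}$ we have $\tilde\lambda\le t/q\le7t/\mu^2$. The complementary event also has exponentially small probability. Everywhere, $|z|\le4\rho\tilde\lambda$ and $0\le G(\tilde\lambda)\le2t\tilde\lambda$. For fixed $\varepsilon$ we have $\mu^2\tilde\lambda\to t$ and $F'(\tilde\lambda)/\mu^2\to1$. Therefore $\mu^2z\to2t\,e'\Sigma e$ and $\mu^2G(\tilde\lambda)\to t^2$. Dominated convergence completes the proof. □

### A.5 Difference matrices

Let $M_1$ be the $(n-1)\times n$ first difference matrix, and let $U=M_1'M_1$. Its eigenvalues are $\ell_j=4\sin^2(\pi j/2n)$ for $j=0,\dots,n-1$. They satisfy $4j^2/n^2\le\ell_j\le\pi^2j^2/n^2$.

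Let $M$ be the second difference matrix, and let $\alpha_1\le\dots\le\alpha_{n-2}$ be the positive eigenvalues of $M'M$. Let $R_k$ be the $k\times k$ tridiagonal matrix with diagonal 2 and off-diagonal $-1$. Write $M=\tilde M_1M_1$, where $\tilde M_1$ is the next smaller first difference matrix.

The matrix $M_1M_1'=R_{n-1}$ exceeds $\tilde M_1'\tilde M_1$ by 1 in the first and last diagonal entries. Hence $M'M\preceq U^2$. Likewise, $MM'$ exceeds $R_{n-2}^2$ by 1 in the first and last diagonal entries. It follows that
$$16\sin^4\frac{\pi j}{2(n-1)}\le\alpha_j\le16\sin^4\frac{\pi(j+1)}{2n}. \tag{5}$$
In particular $\alpha_j\ge16j^4/n^4$ and $\rho(M'M)\to16$. Also $6\le\rho(M'M)\le16$.

Finally, suppose $M_1\Sigma M_1'\preceq\beta I$. Every $x$ orthogonal to the constants can be written $x=M_1'y$ with $\|y\|^2=x'U^+x$, where $U^+$ is the pseudoinverse. Thus $\Sigma_P\preceq\beta PU^+P$, and
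$$\sigma_j\le\beta/\ell_j\le\beta n^2/(4j^2). \tag{6}$$

## B Proofs

### B.1 Proof of Proposition 1

Rescale so that $\rho=1$ and $v=r$. All order symbols refer to $v\to\infty$ and have universal constants. I proceed in three steps.

**Step 1: A bound for all $\theta$.** Let $\mathcal J=\{\lambda:\|H\theta\|^2\le9v\}$ and $N=\sup_{\mathcal J}|G-g|$. We have
$$G-g=\operatorname{tr}(H^2\Sigma)-\varepsilon'H^2\varepsilon-2\varepsilon'H^2\theta .$$
Lemma 1 with $B=H^2$ gives $EN^4\le Cv^2$. Together with concentration, this shows that the event
$$\mathcal E=\{\|\varepsilon\|^2\le2v,\ N\le v/100\}$$
satisfies $\Pr(\mathcal E^c)=O(v^{-2})$.

We always have $\|\hat H\theta\|\le\sqrt{2v}+\|\varepsilon\|$, so $\hat\lambda\in\mathcal J$ on $\mathcal E$. On $\mathcal E$ it follows that
$$0\le G(\hat\lambda)\le g(\hat\lambda)+v/100,\qquad\text{and hence}\qquad\|\hat H\theta\|^2\le1.01v. \tag{7}$$

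Now $Z=\{\operatorname{tr}(H\Sigma)-\varepsilon'H\varepsilon\}-\varepsilon'H\theta$. Apply Lemma 1 to the first term over all $\lambda$. Apply it to the second term over $\{\lambda:\|H\theta\|^2\le1.01v\}$, where the supremum is nonnegative. The event $\mathcal E^c$ contributes at most $E[\|\varepsilon\|(\sqrt{2v}+\|\varepsilon\|)1_{\mathcal E^c}]=O(1)$. For large $v$,
$$2EZ(\hat\lambda)\le2(2+\sqrt{1.01})\sqrt{2v/\pi}+O(1)\le4.8\sqrt v .$$
By (1) and (3), $\Delta\le-\gamma+4.8\sqrt v$. This proves the first claim. It also gives $\Delta\le-\gamma/49$ whenever $\gamma\ge4.9\sqrt v$.

From now on assume $D\ge25$, that is, $t^2\ge5v^{3/2}$. For large $v$ we then have $t\ge48$. Lemma 2(a) gives $\tilde\Delta\le-3\gamma/4$ whenever $b\ge2t$.

**Step 2: Large signals.** Suppose $b\ge400v$. The event $\hat\lambda>1/5$ requires $\|AY\|^2\le72v$. This in turn requires
$$\|\varepsilon\|\ge\sqrt b-\sqrt{72v}\ge\sqrt v+\sqrt b/2 ,$$
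which has probability at most $e^{-b/8}$. By Lemma 2(b),
$$\Delta\le-3\gamma/4+(b/50)e^{-b/16}.$$
Since $b^2e^{-b/16}\le139$ and $t\ge48$, the last term is at most $t^2/(8b)\le\gamma/4$. Thus $\Delta\le-\gamma/2$.

**Step 3: The remaining case.** Suppose $b<400v$ and $\gamma<4.9\sqrt v$. Then $t^2<4.9\cdot403\,v^{3/2}$, so $t=O(v^{3/4})$. Also $b+3t>t^2/(4.9\sqrt v)\ge(5/4.9)v$. Hence $b\ge1.02v\ge2t$ for large $v$.

Put $\lambda_1=v/(200t)$, which tends to infinity. For $\lambda\in[1/5,\lambda_1]$, (2) gives
$$g(\lambda)\le2\lambda t-h^2b\le v/100-v/36<-v/100 .$$
For $\lambda>\lambda_1$ and large $v$, we have $\|H\theta\|^2\ge h^2b>1.01v$. By (7), both ranges are excluded on $\mathcal E$.

Thus $\Pr(\hat\lambda>1/5)=O(v^{-2})$, and Lemma 2(b) gives $\Delta\le-3\gamma/4+O(1)$. Since $\gamma\ge5\sqrt v/403$, we conclude that $\Delta\le-\gamma/2$ for large $v$. □

### B.2 Proof of Proposition 2

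Rescale so that $\omega=1$, and take $e$ as the first basis vector. Then $\rho\to0$. Since $1=\omega^2\le6\rho v$, we have $v\to\infty$. Moreover $t^2/v\to\Gamma$, $\bar a\to0$, $2f^2\le1$ and $4v\Sigma_{11}\le1$. Set
$$\lambda_1=\frac1{16\bar a}\to\infty,\qquad I_0=[0,1],\qquad I_1=[\lambda_1,\infty],\qquad u(\lambda)=\operatorname{tr}(K^2\Sigma).$$

**Step 1: Choice of $\mu$.** Let $\theta=\mu e$ with $\mu>0$, so that $g=v-u-h^2\mu^2$. On $I_1$, Jensen's inequality gives
$$u\ge v(1+\lambda\bar a)^{-2}\ge v(17\lambda\bar a)^{-2}.$$
Therefore
$$(1-h^2)\mu^2\le2\mu^2/\lambda\le34\,\bar a\mu^2\sqrt{u/v}\le u/2+578\,\bar a^2\mu^4/v .$$
If $\mu^2=v+O(1)$, then uniformly on $I_1$,
$$g(\lambda)\le v-\mu^2+578\Gamma+o(1)-u(\lambda)/2. \tag{8}$$

The number $\bar g=\max_{I_1}g$ is continuous in $\mu$. It is at least $g(\infty)=v-\mu^2$, and (8) bounds it from above. By the intermediate value theorem, there is a $\mu$ with $\mu^2=v+O(1)$ and $\bar g=\Gamma-d$. Fix this $\mu$. Then (8) implies
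$$u(\lambda)\le C+2\{\bar g-g(\lambda)\}\quad\text{on }I_1, \tag{9}$$
where $C$ may depend on $\Gamma$ and $d$.

**Step 2: The first peak.** The variable $Q=\varepsilon'A\varepsilon$ has mean $t$ and variance at most $2f^2\le1$. Let
$$\mathcal E=\{|\varepsilon_1|\le v^{1/4},\ Q\le t+v^{3/4}\}.$$
Chebyshev's inequality gives $\Pr(\mathcal E^c)\le2v^{-3/2}$. Since $\operatorname{Var}\|\varepsilon\|^2\le1$,
$$E[\|\varepsilon\|^21_{\mathcal E^c}]\le v\Pr(\mathcal E^c)+\Pr(\mathcal E^c)^{1/2}\to0 .$$
As $L\ge-\|\varepsilon\|^2$, the event $\mathcal E^c$ is negligible in a lower bound for $\Delta$.

Uniformly on $\mathcal E$, we have $Q=o(v)$, $Y_1^2/v\to1$ and $\|AY\|^2/v\to1$. For $\lambda\in[1,\lambda_1]$ it follows that $G\le v/8-Y_1^2/4<0$. Hence $\hat\lambda\in I_0\cup I_1$ on $\mathcal E$.

On $I_0$ we have $\lambda(1-\lambda)\le h$ and $\lambda\le h+2h^2$. By (2),
$$2\lambda t-\lambda^2(\|AY\|^2+2t)\le G(\lambda)\le2ht-h^2(Y_1^2-4t).$$
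Maximizing both sides shows that $\max_{I_0}G\to\Gamma$ uniformly on $\mathcal E$.

Similarly, (4) gives, on $\mathcal E$ and for all $\lambda\in I_0$,
$$L(\lambda)\ge h^2(\mu^2-4Q)-2h(Q+\mu|\varepsilon_1|)\ge-(1+o(1))\frac{(Q+\mu|\varepsilon_1|)^2}{v}. \tag{10}$$
The last fraction converges to $\Gamma$ in $L^1$.

**Step 3: The second peak.** Let $\xi=v-\|\varepsilon\|^2$ and $\eta=-2\mu\varepsilon_1$. Define
$$N_1=\varepsilon'(2K-K^2)\varepsilon-\operatorname{tr}\{(2K-K^2)\Sigma\},\qquad N_2=\varepsilon'K^2\varepsilon-u .$$
Direct expansion and (4) give
$$G-g=\xi+N_1+h^2\eta,\qquad L+g=\xi+N_2+h(1-h)\eta .$$

For $j\ge0$, let $V_j$ be the supremum of $|N_1|+|N_2|$ over $\{\lambda:u(\lambda)\le2^{j+1}\}$. The families $2K-K^2$ and $K^2$ are monotone and bounded by $2K$. Lemma 1 therefore gives $EV_j^4\le C\rho^24^j$.

Put $\delta=\sqrt\rho$ and $R=\sum_{j\ge0}(V_j-\delta2^j)_+$. Then
$$ER\le\sum_j\frac{EV_j^4}{(\delta2^j)^3}\le C\delta\to0 .$$
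Choosing $j$ with $2^j\le1+u<2^{j+1}$ shows that $|N_1|+|N_2|\le\delta(1+u)+R$ for every $\lambda$.

Combine this with (9) and $1-h\le1/\lambda_1$. There is then a variable $R'\ge0$ with $ER'\to0$ such that, throughout $I_1$,
$$\max\{|G-g-\xi-\eta|,\ |L+g-\xi|\}\le2\delta(\bar g-g)+R' .$$
Once $2\delta\le1$, this yields
$$\Big|\max_{I_1}G-(\Gamma-d+\xi+\eta)\Big|\le R',\qquad\min_{I_1}L\ge-\Gamma+d+\xi-R'. \tag{11}$$

**Step 4: The limit.** In the eigenbasis of $\Sigma$, write $\xi=\sum\sigma_j(1-z_j^2)$ and $\eta=\sum c_jz_j$ with independent standard normal $z_j$. The joint characteristic function at $(x,y)$ is
$$\prod_je^{ix\sigma_j}(1+2ix\sigma_j)^{-1/2}\exp\Big\{-\frac{y^2c_j^2}{2(1+2ix\sigma_j)}\Big\}.$$
We have $\max\sigma_j\to0$, $2\sum\sigma_j^2\to p$ and $\sum c_j^2=4\mu^2\Sigma_{11}\to1-p$. Hence $(\xi,\eta)$ converges in distribution to a pair of independent centered normals with variances $p$ and $1-p$.

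By Step 2 and (11), the events $\{\hat\lambda\in I_1\}$ and $\{\xi+\eta>d\}$ differ with vanishing probability. Since $\xi$ is bounded in $L^2$, (10) and (11) give
$$\Delta(\mu e)\ge-\Gamma+E[(d+\xi)1\{\xi+\eta>d\}]-o(1).$$
The expectation converges to $d\Phi(-d)+p\phi(d)$. □

### B.3 Proof of Corollary 1

Suppose not. Then there is a sequence of problems with $\rho/f\to0$, $\tilde D\le0.4$ and $\sup_\theta\Delta<f/100$. Note that $t^2/(v\omega)=\tilde D^{1/2}f/\omega$. Along a subsequence, the conditions of Proposition 2 hold with $\Gamma\le\sqrt{0.2p}$. At $d=0.55$, the lower bound is at least
$$0.16+0.342p-0.448\sqrt p\ge0.013 .$$
Since $\omega\ge f$, this is a contradiction. □

### B.4 Proof of Proposition 3

Rescale so that $v=1$. Fix $\tau\in(0,1/50]$, and let $\theta=\mu e$ with $\mu^2=2-4\tau$. Consider any sequence of problems that satisfies the eigenvalue condition and has $s:=\operatorname{tr}(H_{1/a}\Sigma)\to0$. It suffices to show that, for a $\tau$ depending only on $\Lambda$, $\liminf\Delta$ is at least a positive number depending only on $\Lambda$.

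Write $\varepsilon_e=e'\varepsilon$, so that $E\varepsilon_e^2\le2s$. Let $\lambda_1=s^{-1/2}/a$ and $\mathcal S=\{\hat\lambda>\lambda_1\}$.

**Step 1: Light smoothing has little effect.** Since $H_{\lambda_1}\preceq s^{-1/2}H_{1/a}$, we have $\operatorname{tr}(H_{\lambda_1}\Sigma)\le\sqrt s$. For $\lambda\le\lambda_1$ it follows that $G\le2\sqrt s$. For the same $\lambda$, (4) gives $L\ge-\varepsilon_e^2-2\varepsilon'H_{\lambda_1}\varepsilon$. Thus $E[L(\hat\lambda)1_{\mathcal S^c}]\ge-o(1)$.

Also $G(\infty)=4\tau-2\mu\varepsilon_e-\|\varepsilon\|^2$, and $\mathcal S$ occurs whenever this exceeds $2\sqrt s$. Hence
$$\Pr(\mathcal S)\ge\Pr(\|\varepsilon\|^2\le3\tau)-o(1).$$

**Step 2: Heavy smoothing is costly.** The event $\mathcal E=\{|\varepsilon_e|\le s^{1/4}\}$ has probability tending to one. Its complement is negligible, because $L\ge-\|\varepsilon\|^2$ and $E\|\varepsilon\|^4\le3$.

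On $\mathcal S\cap\mathcal E$ we have $h_a\ge1-\sqrt s$. The inequality $G(\hat\lambda)\ge0$ then implies, for small $s$,
$$\|\hat H\varepsilon\|^2+2\operatorname{tr}(\hat K\Sigma)\le5\tau .$$
Let $\lambda_0$ solve $\operatorname{tr}(K_{\lambda_0}\Sigma)=2.5\tau$, and set $V=\|K_{\lambda_0}\varepsilon\|/\sqrt{2.5\tau}$. Because $\operatorname{tr}(K_{\lambda_0}^2\Sigma)\le2.5\tau$, concentration gives $\Pr(V>1+x)\le e^{-x^2/2}$.

On $\mathcal S\cap\mathcal E$ we have $\hat\lambda\ge\lambda_0$, and so
$$\varepsilon'\hat H\varepsilon=\|\hat H\varepsilon\|^2+(\hat H\varepsilon)'\hat K\varepsilon\le5\tau+4\tau V .$$
Put $x_0=1/(16\tau)$. By (4), on the same event and for small $s$,
$$L(\hat\lambda)\ge2-14\tau-8\tau V-o(1)\ge1-8\tau(V-1-x_0)_+ .$$
Since $E(V-1-x_0)_+\le e^{-x_0^2/2}$ and $8\tau\le1$, we obtain
$$\Delta\ge\Pr(\|\varepsilon\|^2\le3\tau)-e^{-1/(512\tau^2)}-o(1). \tag{12}$$

**Step 3: A small ball bound.** Write $\|\varepsilon\|^2=\sum\sigma_jz_j^2$ with independent standard normal $z_j$, and let $k=\lceil2\Lambda/\tau\rceil$.

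The terms with $j>k$ have total mean at most $\Lambda/k\le\tau/2$. Their sum is therefore at most $\tau$ with probability at least $1/2$. The other terms sum to at most $2\tau$ if each of their $z_j^2$ is at most $2\tau$. Since $\Pr(z_j^2\le2\tau)\ge\tau$,
$$\Pr(\|\varepsilon\|^2\le3\tau)\ge\tau^k/2 .$$
The logarithm of this bound is of order $-\tau^{-1}\log(1/\tau)$. For $\tau$ small enough in terms of $\Lambda$, (12) gives $\liminf\Delta\ge\tau^k/4$. □

### B.5 Proof of Proposition 4

The function $y\mapsto\max_\lambda\{2\operatorname{tr}(H\Sigma)+y'(I-H^2)y\}$ is convex, and so it is differentiable almost everywhere. Every maximizer $\lambda$ supplies the subgradient $2(I-H_\lambda^2)y$. For $y\ne0$, the norm $\|H_\lambda^2y\|$ is strictly increasing in $\lambda$. The maximizer of $G$ is therefore unique for almost every $y$.

Since $[0,\infty]$ is compact, any selection of maximizers is continuous in $(y,\Sigma)$ at such points. The continuous mapping theorem gives convergence of the loss in distribution. The bound $T\|H_{\hat\lambda}\hat\beta\|^2\le2\operatorname{tr}(\hat\Sigma)$ gives uniform integrability. □

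### B.6 Proof of Corollary 2

Let $c_0=(\pi/2)^4/5\approx1.2176$. By (5), if $k\to\infty$ and $k=o(n)$, the $k$ smallest positive eigenvalues of $A$ have average $(c_0+o(1))(k/n)^4$.

**Upper bound.** Let $k=\lfloor1.2\,n^{16/17}\rfloor$, and suppose $r\ge k$. The number $\bar a$ is a weighted average of the positive eigenvalues of $A$, with weights at most $\rho/v\le1/k$. So $\bar a$ is at least the average of the $k$ smallest. Therefore
$$D\ge(c_0^4+o(1))\,k^{17}/n^{16}\to c_0^4\,(1.2)^{17}>48 ,$$
and Proposition 1 applies.

**Lower bound.** Let $k=\lceil0.9\,n^{16/17}\rceil$. Let $\Sigma$ share the eigenvectors of $M'M$. Give it eigenvalue 1 on those for $\alpha_1,\dots,\alpha_k$, and eigenvalue $n^{-2}$ on the rest. Then $r\ge k$, $\rho=1$, $v\sim k$, $\omega^2\sim2k$ and $t\sim c_0k^5/n^4$.

Proposition 2 applies with $p=1$ and $\Gamma=c_0^2(0.9)^{17/2}/\sqrt2<0.43$. Since
$$0.45\,\Phi(-0.45)+\phi(0.45)>0.5, \tag{13}$$
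dominance fails for large $n$.

**The case $n=25$.** Give $\Sigma$ eigenvalue 1 on the eigenvectors for $\alpha_1,\dots,\alpha_{16}$ and $\alpha_{23}$, and eigenvalue $0.01$ on the rest. Then $r>17$ and $e'\Sigma e=1$. By (5),
$$t\le1+\frac{\sum_{j=2}^{17}\sin^4(\pi j/50)}{\cos^4(\pi/48)}+0.06<1+\frac{2.868}{0.991}+0.06<4 .$$
Lemma 2(c) shows that dominance fails. □

### B.7 Proof of Corollary 3

Let $w=1-\kappa$. We have $\rho\le\rho(\Sigma)\le2/w$ and $n-4/w\le v\le n$. Also
$$\operatorname{tr}(M\Sigma M')=(n-2)(6-8\kappa+2\kappa^2)=2(n-2)w(2+w).$$

If $w\ge7n^{-1/5}$, then $r\ge nw/2-2\to\infty$ and $t\ge(n-2)w/4$. Hence $D\ge(1-2/n)^4nw^5/512>25$ for large $n$, and Proposition 1 applies.

For the second claim, take any sequence with $n\to\infty$ and $w\le2.6\,n^{-1/5}$. It suffices to show that dominance fails along a subsequence. Eventually $\kappa\ge1/2$. The differenced errors then have spectral density
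$$\frac{4\sin^2(x/2)(1-\kappa^2)}{w^2+4\kappa\sin^2(x/2)}\le4w .$$
Thus $M_1\Sigma M_1'\preceq4wI$ and $M\Sigma M'\preceq16wI$. The top eigenvector $e$ of $A$ therefore satisfies $e'\Sigma e\le16w/6$. There are two cases.

**Case I: $nw\to\infty$.** We have
$$\operatorname{tr}(\Sigma^2)=n\frac{1+\kappa^2}{1-\kappa^2}+O(w^{-2})\sim n/w .$$
By interlacing, $f^2$ differs from this by at most $2\rho(\Sigma)^2=O(w^{-2})$. Hence $\omega^2\sim2f^2\sim2n/w$ and $\rho/\omega\to0$. Also $v\sim n$ and $t\sim nw/4$, so
$$\frac{t^2}{v\omega}\sim\sqrt{nw^5/512}\le\sqrt{2.6^5/512}<0.49 .$$
Along a subsequence, Proposition 2 with $p=1$ and (13) show that dominance fails.

**Case II: $nw$ is bounded.** Let $x_i=\sqrt{2/n}\cos\{2\pi(i-\frac12)/n\}$ for $i=1,\dots,n$. This is a unit eigenvector of $U$ with eigenvalue $\ell_2$. It is symmetric and sums to zero, so it lies in the range of $P$.

The matrix $(1-\kappa^2)\Sigma^{-1}$ equals $\kappa U+w^2I$, with $\kappa w$ added to the first and last diagonal entries. Hence
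$$v\ge x'\Sigma x\ge\frac1{x'\Sigma^{-1}x}\ge\frac{wn^2}{4\pi^2+(nw)^2+4nw}.$$
By (6) with $\beta=4w$, the eigenvalue condition of Proposition 3 holds for a fixed $\Lambda$. The top eigenvector has $a=1$, and $\operatorname{tr}(H_1\Sigma)\le t=O(nw)=o(v)$. Proposition 3 shows that dominance fails. □

### B.8 Proof of Corollary 4

Here $M_1\Sigma M_1'=I$. A unit eigenvector of $U$ with eigenvalue $\ell_j>0$ therefore has variance $1/\ell_j$. The vector $x$ in the preceding proof gives $v\ge n^2/(4\pi^2)$. By (6), the eigenvalue condition of Proposition 3 holds with $\Lambda=\pi^2$.

Let $e$ be a unit eigenvector of $M'M$ for $\alpha_J$, and let $a=\alpha_J/\rho(M'M)$. Since $M'M\preceq U^2$ and inversion reverses the semidefinite order,
$$H_{1/a}=M'M(\alpha_JI+M'M)^{-1}\preceq U^2(\alpha_JI+U^2)^{-1}.$$
Consequently,
$$\operatorname{tr}(H_{1/a}\Sigma)\le\sum_{j=1}^{n-1}\frac{\ell_j}{\alpha_J+\ell_j^2}\le\sum_{j\le J}\frac{\ell_j}{\alpha_J}+\sum_{j>J}\frac1{\ell_j}\le\Big(\frac{\pi^2}{16}+\frac14\Big)\frac{n^2}J\le\frac{4\pi^2v}{J}.$$

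Fix $J$ large enough for Proposition 3 to apply. For all $n\ge J+2$, there is then a $\theta=\mu e\neq0$ with
$$\Delta(\theta)\ge cv\ge c\operatorname{tr}(\Sigma)/(4\pi^2),$$
using $\operatorname{tr}(\Sigma)\le n^2$. Finally, (5) gives $\|M\theta\|=\alpha_J^{1/2}\|\theta\|\le\pi^2(J+1)^2n^{-2}\|\theta\|$. □
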